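# The Held–Karp Bound and Optimal Tours for Conjugation-Invariant Distances on Finite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the symmetric traveling salesman problem (TSP) whose cities are the elements of a finite group $G$, with nonnegative distances that are invariant under left and right multiplication. For cyclic $G$ this is the symmetric circulant TSP, where the optimum can be almost twice the Held–Karp bound. We prove that if $G$ has no cyclic quotient of order three or more, then the Held–Karp bound equals the optimum for all such distances, and an optimal tour can be found in polynomial time from the multiplication table. No triangle inequality is needed. The result covers all perfect groups and all groups generated by involutions.

The proof uses two further results. First, for any symmetric instance with a transitive symmetry group, the Held–Karp bound is the weight of a minimum spanning tree plus that of its longest edge. Second, a connected Cayley graph on at least three vertices is Hamiltonian if its connection set is closed under conjugation.

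**Keywords:** traveling salesman problem, Held–Karp bound, circulant matrices, normal Cayley graphs, Hamiltonian circuits

**AMS classification:** 90C27, 05C45, 05C25

## 1 Introduction

Let $G$ be a finite group of order $n\ge3$. We call a matrix $D$ indexed by $G$ a *symmetric class circulant* if

$$D_{xy}=f(x^{-1}y),\qquad f(g)=f(g^{-1})=f(hgh^{-1})\ge0\quad(g,h\in G). \tag{1}$$

These are the nonnegative symmetric matrices in the centralizer ring of the permutation group $\{x\mapsto axb: a,b\in G\}$. Examples are the Hamming distance between permutations and the rank distance between invertible matrices over a finite field. For $G=\mathbb Z_n$, the TSP with distances (1) is the symmetric circulant traveling salesman problem (SCTSP).

De Klerk and Dobre [5] compared four lower bounds for the SCTSP. They proved that the Held–Karp bound (HK) is at least the closed-form bound of Van der Veen [17], and conjectured equality. Gutekunst and Williamson [13] proved this conjecture and showed that the ratio of the optimum to HK can approach 2. Even the exact solution of instances with two stripes takes considerable work [12]. On the other hand, shortest Hamiltonian paths (Bach, Luby and Goldwasser; see [9]) and bottleneck tours [3] are easy to find in circulants.

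The symmetry reduction in [5, Theorem 2] is valid for every permutation group. One may therefore ask which of these phenomena are due to symmetry, which are peculiar to cyclic groups, and for which groups the bound is exact.

The first obstacle is Hamiltonicity. With distances 0 and 1, exactness would imply that connected *normal* Cayley graphs, those whose connection set is closed under conjugation, are Hamiltonian. This is a case of the Lovász conjecture; see [2] for its history. The conjecture is known for abelian groups [4] and for $p$-groups [19]. For normal Cayley graphs, the closest earlier results that we know impose additional conditions on the connection set [15, 16].

We prove the following.

1. For every nonnegative symmetric distance matrix with a transitive symmetry group, HK equals the weight of a minimum spanning tree plus that of its longest edge (Theorem 2). This extends the formula of [13] from cyclic groups to all transitive groups.
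2. Every connected normal Cayley graph on at least three vertices is Hamiltonian. More generally, a connected Cayley graph is Hamiltonian if its connection set contains a conjugation-invariant subset generating a subgroup of order at least three (Theorem 7).
3. If $G$ has no cyclic quotient of order at least three, then HK is exact for every symmetric class circulant on $G$, and an optimal tour can be found in polynomial time (Corollary 11).
4. For a symmetric class circulant on any finite group, suppose that the longest edges chosen by Kruskal's algorithm join $m$ components. Unless the instance is of the *cyclic type* defined in Section 4, HK is exact for even $m$ and within a factor $1+1/m$ for odd $m$. In all cases it is within a factor 2 (Theorem 10).

The main idea is that left and right multiplications commute. Using them in different coordinates exhibits a Cartesian product inside the instance, and within this product a tour can be closed at no extra cost. Our results do not determine the complexity of the SCTSP itself.

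### Outline

Section 2 evaluates the Held–Karp bound. Section 3 constructs the Cartesian products and proves the Hamiltonicity theorem. Section 4 compares the bound with the optimum, and Section 5 gives examples. Section 6 lists what remains open.

### Notation and preliminaries

We write OPT for the length of an optimal tour and MST for the weight of a minimum spanning tree. The path and the circuit on $k$ vertices are $P_k$ and $C_k$, and $\square$ is the Cartesian product of graphs.

For $S=S^{-1}\subseteq G\setminus\{1\}$, the Cayley graph $\mathrm{Cay}(G,S)$ joins $x$ and $y$ when $x^{-1}y\in S$. We call $S$ *invariant* if it is closed under inversion and conjugation. In that case $x^{-1}y\in S$ if and only if $yx^{-1}\in S$.

**Theorem 1** ([10, Lemma 3.3.3 and Theorem 3.5.1]). *A connected vertex-transitive graph of degree $d$ is $d$-edge-connected, and has a matching that misses at most one vertex.*

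Two elementary constructions will recur.

*Splicing.* If two disjoint circuits contain edges $xy$ and $x'y'$ respectively, then replacing these edges by $xx'$ and $yy'$ gives a single circuit. Here a doubled edge is allowed as a circuit on two vertices.

*The comb.* Let $q\ge2$ be even and $r\ge2$, and view $P_q\square P_r$ as $q$ copies of $P_r$. Traverse the first copy from position 1 to position $r$. Traverse the intermediate copies alternately from $r$ to 2 and from 2 to $r$, and the last copy from $r$ to 1. Return through position 1 of all copies. This Hamiltonian circuit contains the first and last copies in full, and has $2(q-1)$ edges between copies.

## 2 The Held–Karp bound under transitive symmetry

For a set $U$ of cities, let $\delta(U)$ and $E(U)$ be the sets of edges with exactly one end and with both ends in $U$. The Held–Karp bound [14] on a set $V$ of $n\ge3$ cities is

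$$\mathrm{HK}=\min\Big\{\sum_e D_ex_e:\ x\ge0,\ \ x(\delta(v))=2\ (v\in V),\ \ x(\delta(U))\ge2\ (\emptyset\ne U\subsetneq V)\Big\}.$$

The usual constraints $x_e\le1$ follow by taking $|U|=2$.

**Theorem 2.** *Let $D\ge0$ be symmetric and invariant under a transitive permutation group $\mathcal G$ on $V$. Let $c^*$ be the length of a longest edge of a minimum spanning tree. Then*

$$\mathrm{HK}=\mathrm{MST}+c^*.$$

*Proof.* Scan the edge orbits of $\mathcal G$ in nondecreasing order of length. Keep an orbit if it joins different components of the orbits already kept. Let the kept orbits be $O_1,\dots,O_l$, with lengths $c_1\le\dots\le c_l=c^*$, and put $c_0=0$.

Let $\Pi_i$ be the partition of $V$ into the components of $O_1\cup\dots\cup O_i$, and let $g_i=|\Pi_i|$. Each $\Pi_i$ is preserved by $\mathcal G$. Kruskal's algorithm gives a minimum spanning tree $T$ with $g_{i-1}-g_i$ edges in $O_i$. Since $g_l=1$,

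$$\mathrm{MST}+c^*=\sum_{i=1}^l g_{i-1}(c_i-c_{i-1}). \tag{2}$$

The lower bound is obtained as in [5, Theorem 11]. Every edge between different classes of $\Pi_{i-1}$ has length at least $c_i$, and every feasible $x$ gives these edges total weight at least $g_{i-1}$. Hence HK is at least (2).

For the upper bound, let $y$ be the average over $\mathcal G$ of the incidence vector of $T$. Let $z$ spread one unit of weight uniformly over $O_l$, and put $x=y+z$. Then $x$ has objective value (2). It is invariant and has total weight $n$, so $x(\delta(v))=2$ for all $v$.

It remains to check the cut constraints. Call the classes of $\Pi_{l-1}$ *blocks*. In the support of $x$, the edges between blocks are exactly those of $O_l$, and their total weight is $g_{l-1}$. By transitivity, $x(\delta(B))=2$ for each block $B$.

Suppose first that $U$ lies within one block. Then $x(E(U))=y(E(U))\le|U|-1$, so

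$$x(\delta(U))=2|U|-2x(E(U))\ge2.$$

Suppose next that $U$ is a union of blocks. The simple graph that $O_l$ induces on the blocks is connected, vertex-transitive and edge-transitive. If its degree is $d$, then each adjacent pair of blocks carries weight $2/d$. Theorem 1 gives $x(\delta(U))\ge2$.

Finally, suppose that some constraint fails, and choose a violating set $U$ that splits as few blocks as possible. It splits some block $B$. We have $U\cup B\ne V$, since otherwise the first case applies to $V\setminus U$. By submodularity and the first case,

$$x(\delta(U\cup B))\le x(\delta(U))+x(\delta(B))-x(\delta(U\cap B))\le x(\delta(U))<2.$$

But $U\cup B$ splits fewer blocks than $U$, a contradiction. □

For circulant matrices, (2) is the bound of Van der Veen.

## 3 Constructing Hamiltonian circuits

### 3.1 Spanning trees of degree three

The next lemma is a form of Win's theorem [18] with a prescribed matching; see also [6]. We include a proof, using the exchange argument of Fürer and Raghavachari [8].

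**Lemma 3.** *Let $M$ be a matching in a connected vertex-transitive graph $Y$. Then $Y$ has a spanning tree of maximum degree at most three that contains $M$.*

*Proof.* Choose a spanning tree $T\supseteq M$ minimizing the *excess* $\sum_v\max\{0,\deg_T(v)-3\}$, and suppose that the excess is positive. Call a vertex set $U$ *admissible* if the following hold.

- $U$ contains every vertex of $T$-degree at least four, and only vertices of $T$-degree at least three.
- For each $v\notin U$ there is a spanning tree $T_v\supseteq M$ in which $v$ has degree at most two and all vertices outside $U$ have degree at most three. Moreover, $T_v$ differs from $T$ only inside the component of $T-U$ containing $v$.

The set of all vertices of degree at least three is admissible, with $T_v=T$. Take a minimal admissible set $U$. It is nonempty because the excess is positive.

Suppose that an edge $xy$ of $Y$ joins different components of $T-U$. Make the changes prescribed by $T_x$ and $T_y$ simultaneously. Each replaces a spanning tree of one component by another, so the result is a spanning tree $T'\supseteq M$. Let $U_0\neq\emptyset$ be the set of vertices of $U$ on the $x$–$y$ path in $T'$.

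Fix $u\in U_0$. One of the two path edges at $u$ is not in $M$. Replace it by $xy$, and call the result $T_u$. This lowers the degree of $u$, raises no degree in $U$, and leaves all degrees outside $U$ at most three. By the minimality of the excess, $\deg_T(u)=3$.

The set $U_0$ and all components of $T-U$ met by the path lie in a single component of $T-(U\setminus U_0)$. Thus the new trees $T_u$, together with the old trees $T_v$, show that $U\setminus U_0$ is admissible. This contradicts the minimality of $U$.

Therefore $Y-U$ and $T-U$ have the same components. As $T$ has at most $|U|-1$ edges inside $U$, the number of these components is at least

$$1+\sum_{u\in U}(\deg_T(u)-1)-(|U|-1)\ge|U|+2.$$

If $Y$ has degree $d$, each of them sends at least $d$ edges to $U$, by Theorem 1. But $U$ meets at most $d|U|$ edges, a contradiction. □

The proof gives a polynomial-time algorithm: store the trees $T_v$, shrink $U$ until an exchange lowers the excess, and repeat.

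### 3.2 Products with a tree

Part (a) below is due to Batagelj and Pisanski [1]. For part (b) with a perfect matching, see Kao and Weng [11].

**Lemma 4.** *Let $T$ be a tree of maximum degree at most three, and let $k\ge3$.*

*(a) $T\square C_k$ is Hamiltonian.*

*(b) Suppose that $T$ has at least two vertices, and a matching that misses at most one vertex. Then $T\square P_k$ has a circuit through all its vertices if their number is even, and through all but one if it is odd.*

*Proof.* Call the copy of $C_k$ or $P_k$ at a vertex $v$ the *column* of $v$.

(a) Start with one column, and splice in the others one at a time along the edges of $T$. Each tree edge consumes one edge in each of its two columns. A column has at least three edges, so one is always available in the old column, and its parallel copy is available in the new column.

(b) For each matched pair $u,u'$, take the circuit consisting of their two columns and the two edges joining corresponding ends. If the matching is perfect, splice these circuits one at a time along the unmatched tree edges. Each column has $k-1\ge2$ edges and takes part in at most two splicings, so this succeeds as in (a).

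Suppose that a vertex $r$ is unmatched. We may assume that it is a leaf. Indeed, root $T$ at $r$. While the unmatched vertex has a child, match it to that child, which leaves a grandchild unmatched instead. This process ends at a leaf.

Let $u$ be the neighbor of the leaf $r$, and start with the circuit of the pair containing $u$. For $1\le j\le\lfloor k/2\rfloor$, replace the edge from $(u,2j-1)$ to $(u,2j)$ by the detour through $(r,2j-1)$ and $(r,2j)$. This covers the column of $r$, except for $(r,k)$ when $k$ is odd. The edge from $(u,2)$ to $(u,3)$ remains, and $u$ has at most one further tree edge. The remaining pairs can therefore be spliced in as before. □

### 3.3 Frames

In this subsection, $H$ is a normal subgroup of a finite group $G$, and $S\subseteq G\setminus H$ is an invariant set with $\langle H,S\rangle=G$.

**Definition 5.** A *frame* for $(G,H,S)$ is a connected graph $R$ whose vertices are pairs $(g,a)\in G\times G$, such that:

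- the products $ga$ represent each coset of $H$ exactly once;
- for each edge between $(g,a)$ and $(g',a')$, either $a=a'$ and $g'g^{-1}\in S$, or $g=g'$ and $a^{-1}a'\in S$.

Since $gHa=gaH$, a frame gives a bijection

$$V(R)\times H\to G,\qquad((g,a),h)\mapsto gha. \tag{3}$$

It has two properties.

- For fixed $h$, adjacent vertices of $R$ map to adjacent vertices of $\mathrm{Cay}(G,S)$.
- For fixed $(g,a)$, the map preserves all distances of the form (1), because $(gha)^{-1}(gh'a)$ is conjugate to $h^{-1}h'$.

We may thus regard $G$ as a family of copies of $H$, one at each vertex of $R$, in which corresponding elements of adjacent copies are joined by edges of $\mathrm{Cay}(G,S)$.

**Lemma 6.** *Let $H\le K\le G$. Suppose that the cosets of $H$ in $K$ have representatives $a_1,\dots,a_k$ with $a_j^{-1}a_{j+1}\in S$ for $j<k$. Then there is a frame isomorphic to $T\square P_k$, where $T$ is a tree on $[G:K]$ vertices with maximum degree at most three and with a matching that misses at most one vertex. If also $k\ge3$ and $a_k^{-1}a_1\in S$, then $P_k$ may be replaced by $C_k$.*

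*Proof.* Let $Y$ be the graph on the left cosets of $K$ that joins $xK$ to $sxK$ for $s\in S$, with loops discarded. It is connected, because $S$ generates $G$ modulo $H$. It is vertex-transitive, because left multiplication by $y$ sends the edge $\{xK,sxK\}$ to $\{yxK,(ysy^{-1})yxK\}$.

Theorem 1 and Lemma 3 give a spanning tree $T$ of $Y$ with the stated properties. Working outward from a root, choose a representative $g_v$ of each coset $v$ so that $g_vg_u^{-1}\in S$ for every edge $uv$ of $T$. The pairs $(g_v,a_j)$ form the required frame. □

**Theorem 7.** *Let $S=S^{-1}\subseteq G\setminus\{1\}$ generate the finite group $G$. Suppose that $S$ contains a conjugation-invariant subset $S_0$ with $|\langle S_0\rangle|\ge3$. Then $\mathrm{Cay}(G,S)$ is Hamiltonian. In particular, every connected normal Cayley graph on at least three vertices is Hamiltonian.*

*Proof.* First let $S$ itself be invariant. If some $s\in S$ has order at least three, put $K=\langle s\rangle$ and list its elements as $1,s,s^2,\dots$. Otherwise $S$ contains distinct involutions $s,t$. In that case put $K=\langle s,t\rangle$, a dihedral group of order at least four, and list its elements as $1,s,st,sts,\dots$.

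Either list closes to a circuit in $\mathrm{Cay}(G,S)$. Lemma 6 with $H=\{1\}$ gives a spanning subgraph $T\square C_k$, which is Hamiltonian by Lemma 4(a).

In general, we may add inverses to $S_0$. The subgroup $N=\langle S_0\rangle$ is normal, and by the first part $\mathrm{Cay}(N,S_0)$ has a Hamiltonian circuit $h_1,\dots,h_k$. Apply Lemma 3 to the Cayley graph induced by $S$ on $G/N$, obtaining a tree $T$. Choose coset representatives $a_v$ with $a_u^{-1}a_v\in S$ on the edges of $T$. The elements $h_ja_v$ form a spanning copy of $T\square C_k$, since $S_0$ is closed under conjugation by each $a_v$. Apply Lemma 4(a) again. □

Theorem 7 alone does not solve the weighted problem, because a Hamiltonian circuit in a quotient $G/H$ need not close when it is lifted to $G$. A circuit in a frame always closes. The next lemma supplies such circuits. Bars denote images in $G/H$.

**Lemma 8.** *Let $H$ be normal of index $m\ge2$, and let $S\subseteq G\setminus H$ be invariant with $\langle H,S\rangle=G$. If $\bar S$ is not of the form $\{\bar s,\bar s^{-1}\}$, then some frame for $(G,H,S)$ has a circuit of length $2\lfloor m/2\rfloor$.*

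*Proof.* If $\bar S$ contains distinct involutions $\bar s,\bar t$, with $s,t\in S$, put $K=\langle H,s,t\rangle$ and use the representatives $1,s,st,sts,\dots$. Otherwise some $s\in S$ has order at least three modulo $H$. Then put $K=\langle H,s\rangle$ and use $1,s,s^2,\dots$. In both cases $k=[K:H]\ge3$. If $K\ne G$, Lemmas 6 and 4(b) finish the proof. Two cases remain.

*Case 1: $G/H=\langle\bar s,\bar t\rangle$ is dihedral.* Put $K'=\langle H,s\rangle$. Left multiplications by $s$ and $t$ define a connected graph of maximum degree at most two on the $m/2$ left cosets of $K'$. Since $s$ fixes $K'$, this graph is a path. Choosing representatives along it as in Lemma 6, and taking $a_1=1$ and $a_2=s$, we get a frame $P_{m/2}\square P_2$. This graph is Hamiltonian.

*Case 2: $G/H=\langle\bar s\rangle$ is cyclic.* By hypothesis, some $t\in S$ satisfies $\bar t=\bar s^{\,p}$ with $2\le p\le m/2$. Write $m=qp+\rho$, where $q\ge2$ is even and $0\le\rho<2p$. Put

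$$u=\min\{2\lfloor\rho/2\rfloor,\,2\lfloor p/2\rfloor\},\qquad v=\rho-u.$$

Then $u$ is even and $0\le u,v\le p$. Consider the following points $(\alpha,\beta)$ of the square grid:

- the rectangle $0\le\alpha<q$, $0\le\beta<p$;
- the points $(q,\beta)$ with $0\le\beta<u$;
- the points $(-1,\beta)$ with $p-v\le\beta<p$.

The values $\alpha p+\beta$ are $m$ consecutive integers, so the pairs $(t^\alpha,s^\beta)$ form a frame. The comb in the rectangle contains the rows $\alpha=0$ and $\alpha=q-1$ in full. Add the other points in adjacent pairs, by detours from these rows. One point is left over exactly when $v$, and hence $m$, is odd. □

## 4 A theoretical comparison between the bound and the optimum

Let $D$ be a symmetric class circulant on $G$. Put $H_0=\{1\}$. As long as $H_{i-1}\ne G$, define

$$c_i=\min_{g\notin H_{i-1}}f(g),\qquad S_i=\{g\notin H_{i-1}:f(g)=c_i\},\qquad H_i=\langle H_{i-1},S_i\rangle.$$

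By induction, each $S_i$ is invariant and each $H_i$ is normal. Let $H_l=G$, let $q_i=[H_i:H_{i-1}]$, and let $m=q_l$. Define

$$w_0=0,\qquad w_i=q_iw_{i-1}+(q_i-1)c_i.$$

By Kruskal's algorithm, $w_i$ is the weight of a minimum spanning tree on $H_i$. Theorem 2 now reads

$$\mathrm{HK}=w_l+c_l=m\,(w_{l-1}+c_l). \tag{4}$$

We say that the instance is of *cyclic type* if $m\ge3$ and the image of $S_l$ in $G/H_{l-1}$ consists of one element and its inverse. In that case $G/H_{l-1}\cong\mathbb Z_m$.

The next lemma follows the constructions known for circulants [9, 17], which Theorem 7 makes available in every group.

**Lemma 9.** *For $1\le i\le l$, the subgroup $H_i$ has a Hamiltonian path $W_i$ of length $w_i$, and a Hamiltonian circuit $Z_i$ of length at most $2w_i$ that shares an edge with $W_i$. If $|H_i|=2$, then $Z_i$ is a doubled edge.*

*Proof.* For $i=1$, take $Z_1$ in $\mathrm{Cay}(H_1,S_1)$, using Theorem 7 if $q_1\ge3$. Delete one edge to obtain $W_1$. The length of $Z_1$ is $q_1c_1\le2w_1$.

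Let $i\ge2$ and $q=q_i$. The Cayley graph induced by $S_i$ on $H_i/H_{i-1}$ has a Hamiltonian path, by Theorem 7 or because $q=2$. Lifting this path gives a frame $(1,a_1),\dots,(1,a_q)$ for $(H_i,H_{i-1},S_i)$. By (3), $H_i$ is spanned by the grid $P_q\square W_{i-1}$, whose edges between copies have length $c_i$. Traversing the copies of $W_{i-1}$ in alternating directions gives $W_i$.

If $q$ is even, let $Z_i$ be the comb. If $q$ is odd, take the comb on the first $q-1$ copies, and splice in a copy of $Z_{i-1}$ on the last coset. This is possible because the comb contains copy $q-1$ in full, and $Z_{i-1}$ shares an edge with $W_{i-1}$.

In both cases $Z_i$ contains the first copy of $W_{i-1}$, and its length is at most

$$(q+1)w_{i-1}+2(q-1)c_i\le2w_i.\qquad\square$$

**Theorem 10.** *Let $D$ be a symmetric class circulant on a finite group of order at least three.*

*(a) A shortest Hamiltonian path has length $\mathrm{MST}$, and $\mathrm{OPT}\le2\,\mathrm{MST}\le2\,\mathrm{HK}$.*

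*(b) If $l=1$, or if $m$ is even and the instance is not of cyclic type, then $\mathrm{OPT}=\mathrm{HK}$.*

*(c) If the instance is not of cyclic type, or if $D$ satisfies the triangle inequality, then $\mathrm{OPT}\le(1+1/m)\,\mathrm{HK}$.*

*Given the multiplication table, paths and tours meeting these bounds can be found in polynomial time.*

*Proof.* Part (a) is Lemma 9 with $i=l$.

If $l=1$, then $Z_1$ has length $nc_1=\mathrm{HK}$. Assume now that $l\ge2$, and write $w=w_{l-1}$ and $c=c_l$. If $m=2$, then the comb $Z_l$ has length $2w+2c$, which equals HK by (4).

Suppose that $m\ge3$ and that the instance is not of cyclic type. Lemma 8 gives a frame for $(G,H_{l-1},S_l)$ with a circuit of even length $m'=2\lfloor m/2\rfloor$. Use (3) to place a copy of $W_{l-1}$ at each vertex of this circuit. Traverse the copies in alternating directions, moving between corresponding endpoints of consecutive copies. Since $m'$ is even, the route closes, and its length is $m'(w+c)$.

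If $m$ is even, this is a tour of length HK, which proves (b).

If $m$ is odd, one coset is missing. Its frame vertex has a neighbor on the circuit. Place a copy of $Z_{l-1}$ on the missing coset, and splice it into the neighboring copy of $W_{l-1}$ along an edge that $Z_{l-1}$ and $W_{l-1}$ share. The resulting tour has length at most

$$(m-1)(w+c)+2w+2c=(1+1/m)\,\mathrm{HK}.$$

Finally, suppose that the instance is of cyclic type and satisfies the triangle inequality. The path $W_l$ visits the cosets of $H_{l-1}$ in their cyclic order. Its last vertex is therefore at distance $c$ from some vertex of its first coset, and that vertex is at distance at most $w$ from the start. Closing $W_l$ gives a tour of length at most $w_l+c+w\le(1+1/m)\,\mathrm{HK}$. This proves (c).

The constructions use only subgroup and coset computations, maximum matchings, the algorithm of Lemma 3 and splicings, on $l\le\log_2n$ levels. They run in polynomial time. □

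**Corollary 11.** *Let $G$ be a finite group of order at least three with no cyclic quotient of order at least three. Then every symmetric class circulant on $G$ satisfies*

$$\mathrm{OPT}=\mathrm{HK}=\mathrm{MST}+c^*,$$

*and an optimal tour can be found in polynomial time from the multiplication table.*

*Proof.* No instance on $G$ is of cyclic type. Groups of odd order are solvable, by the Feit–Thompson theorem [7]. So if $m$ were odd, the nontrivial group $G/H_{l-1}$ would have a quotient of odd prime order, contrary to the hypothesis. Hence Theorem 10(b) applies. □

The hypothesis says that $G/[G,G]$ has exponent at most two. It holds for perfect groups and for groups generated by involutions, including the symmetric groups and all finite Coxeter groups.

Parts (b) and (c) of Theorem 10 also give $\mathrm{OPT}\le\frac43\,\mathrm{HK}$ for every metric of the form (1), on every finite group.

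## 5 Numerical examples

Table 1 lists four instances. The values follow from (4), Theorem 10 and the two remarks below. Here $F_{21}$ is the nonabelian group of order 21.

| group | $f$ on nonidentity elements | $m$ | MST | HK | OPT |
|---|---|---|---|---|---|
| symmetric group on four letters | double transpositions 1, 3-cycles 2, transpositions 5, 4-cycles 9 | 2 | 31 | 36 | 36 |
| $\mathrm{SL}(2,5)$ | 1 on $-I$, 3 on elements of order five, 10 elsewhere | 60 | 237 | 240 | 240 |
| $F_{21}\times\mathbb Z_2$ | 0 on the involution, 1 on elements of order three, 2 elsewhere | 21 | 20 | 21 | 22 |
| $\mathbb Z_8$ | 0 on $4$, 1 on $\pm1$, 3 elsewhere | 4 | 3 | 4 | 6 |

Table 1: The Held–Karp bound and the optimum for four symmetric class circulants.

- The third instance attains the factor $1+1/m$ in Theorem 10(c). A tour of length 21 would consist of all 21 edges of length zero and 21 edges of length one. It would change the $\mathbb Z_2$ coordinate an odd number of times, which is impossible.
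- The fourth instance, of the kind used in [13], shows that cyclic type must be excluded in Theorem 10(b). Every tour has at least four edges of positive length. A tour of length 4 would have total displacement $\pm4+4\cdot4\not\equiv0\pmod 8$. A tour of length 5 would have five steps $\pm1$, and so an odd total displacement.

## 6 Summary and concluding remarks

The closed form of the Held–Karp bound needs only transitive symmetry. The greedy formula for Hamiltonian paths, the Hamiltonicity of connected graphs and the factor 2 all carry over from circulants to class circulants on any finite group. A gap between the bound and the optimum, however, requires a cyclic quotient of order at least three. A ratio above $1+1/m$ requires the instance itself to be of cyclic type.

We have not determined the optimum in general for instances of cyclic type, or for instances with odd $m$. The condition in Corollary 11 is sufficient but not necessary, as groups of prime order show, and it remains open to classify the groups on which the bound is always exact.
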